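\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A Strongly Sub-Feasible SQP Algorithm with a Superlinear Rate Independent of the Number and Degeneracy of the Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jian, Guo, Tang and Bai gave a sequential quadratic programming algorithm for inequality constrained optimization that starts anywhere, becomes feasible in finitely many iterations and converges superlinearly. Their theorem needs linearly independent constraint gradients and a Dennis--Mor\'e condition, and it gives no rate. For data with Lipschitz Hessians, we reach the same conclusions under a Mangasarian--Fromovitz condition and the strong second-order sufficient condition for one unknown multiplier, with no hypothesis on the matrices of the algorithm. The rate is explicit and uniform. From a neighborhood of explicit size, accuracy $\tau$ costs $O(n^4\ln(n\kappa)+n^2\sqrt{\ln(1/\tau)})$ convex quadratic programs, where $\kappa$ bounds the derivatives and the moduli of the two conditions. The number of constraints and their degeneracy play no role, and there may be infinitely many of them. We also prove that the order $\sqrt{\ln(1/\tau)}$ is optimal for deterministic methods that access the constraints through quadratic programs, already for convex problems in two variables.
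\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

We study the problem
\[
{\rm(NCP)}\qquad \min\ f_0(x)\quad{\rm s.t.}\quad f_j(x)\le 0,\ \ j\in I,
\]
with $x\in R^n$ and smooth functions $f_j$. The basic case is $I=\{1,\dots,m\}$. Since our estimates do not involve $m$, we allow $I$ to be any compact metric space, which covers semi-infinite programs. Write
\[
X=\{x:\ f_j(x)\le0,\ j\in I\},\qquad g_j=\nabla f_j,\qquad L(x,\lambda)=f_0(x)+\sum_{j\in I}\lambda_jf_j(x),
\]
where multipliers $\lambda\ge0$ always have finite support.

Sequential quadratic programming (SQP) methods compute their steps from quadratic programs (QPs) with linearized constraints. Panier and Tits \cite{pt} showed that such a method can keep its iterates in $X$, decrease $f_0$, and still converge superlinearly. The need for a feasible starting point is removed by the phase I--phase II methods of Polak, Trahan and Mayne \cite{ptm}. In Jian's strongly sub-feasible methods \cite{j95}, moreover, a constraint that is satisfied once stays satisfied.

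Jian, Guo, Tang and Bai \cite{jgtb} combined these properties; see \cite{gbj} for an extension to equality constraints. Their main theorem gives finite entry into $X$ and $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$ without strict complementarity. It assumes linear independence of the active and most violated constraint gradients, bounded iterates, and the strong second-order sufficient condition (SSOSC). It also assumes that the matrices $B_k$ in the QPs are uniformly positive definite and satisfy a Dennis--Mor\'e condition.

Two main approaches dispense with linear independence. The first keeps QP subproblems and stabilizes the multipliers or identifies the active set \cite{w98,hager,w03,fs,gkr}; recent contributions are \cite{hs,wwh}. Stabilized SQP converges quadratically with no constraint qualification, if it starts near a primal--dual solution satisfying the second-order sufficient condition \cite{fs}. Its iterates need not be feasible. The second approach uses quadratically constrained subproblems \cite{ani,flt,pmh}, and it has a strongly sub-feasible version \cite{jtz}. Anitescu \cite{ani} needs only the Mangasarian--Fromovitz constraint qualification (MFCQ) and quadratic growth, but his subproblems are nonconvex.

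The results of the first kind are not uniform. Their constants depend on such quantities as the Hoffman constant of the multiplier set and the smallest slack of an inactive constraint. These deteriorate when a problem is close to a more degenerate one, for instance when a semi-infinite constraint is discretized finely. For semi-infinite programs themselves, the classical superlinear theory assumes a local reduction to finitely many constraints \cite{hk}. We therefore ask how fast a method with convex QP subproblems can converge when none of these quantities may enter the estimate.

The answer is an error of order $\exp(-ck^2)$ after $k$ subproblems. Our algorithm does not try to make the multipliers converge. Its QP has an extra matrix variable $Z$, which stands in for $dd^T$. Each solution either gives a superlinear step, or gives a hyperplane with normal $Z-dd^T$ that separates the current matrix from a suitable Lagrangian Hessian. A volume argument limits how often the second case occurs. The main features are the following.

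$\bullet$ The starting point is arbitrary and satisfied constraints stay satisfied. If the iterates have an accumulation point, they enter $X$ after finitely many iterations, and $f_0$ is monotone from then on (Theorem \ref{thm-global}).

$\bullet$ Q-superlinear convergence holds under MFCQ and the SSOSC for a single multiplier, of which no estimate is needed. Linear independence, bounded iterates and both hypotheses on $B_k$ are removed (Theorem \ref{thm-main}).

$\bullet$ The radius of fast convergence and the rate are independent of $I$ and of the degeneracy of the constraints (Theorem \ref{thm-uniform}).

$\bullet$ In an oracle model for QP methods, the exponent $k^2$ cannot be improved (Theorem \ref{thm-lower}).

To our knowledge, the last two statements have no counterpart in the literature. They come at a price. We assume Lipschitz Hessians where \cite{jgtb} assumes continuous ones, and an iteration uses three QPs, one of them with $O(n^2)$ variables. On a fixed finite problem, the quadratically convergent methods above are asymptotically faster.

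Several ingredients are borrowed. The substitution $Z=dd^T$ is that of Shor's relaxation \cite{shor}. Updating a Hessian approximation by an online learner that is fed by rejected steps is an idea of Jiang, Jin and Mokhtari \cite{jjm} for unconstrained problems. Bounding the mistakes of a learner by the ellipsoid method goes back to Maass and Tur\'an \cite{mt}. The lower bound uses a resisting oracle in the sense of \cite{ny}.

Section \ref{sec2} states the algorithm. Sections \ref{sec3} and \ref{sec4} treat global and superlinear convergence, Section \ref{sec5} proves the lower bound, and Section \ref{sec6} concludes.

\section{Description of algorithm}\label{sec2}

Following \cite{jgtb}, put
\[
I^-(x)=\{j\in I: f_j(x)\le0\},\quad I^+(x)=I\setminus I^-(x),\quad \varphi(x)=\max\{0,\max_{j\in I}f_j(x)\},
\]
\[
\bar f_j(x)=\begin{cases}f_j(x),&j\in I^-(x),\\ f_j(x)-\varphi(x),&j\in I^+(x),\end{cases}\qquad I(x)=\{j\in I:\bar f_j(x)=0\}.
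\]
Thus $\bar f_j\le0$, and $I(x)$ is the compact set of $j$ with $f_j(x)\in\{0,\varphi(x)\}$. The symmetric $n\times n$ matrices form a space of dimension $N=n(n+1)/2$, with the trace inner product and the Frobenius norm $\|\cdot\|_F$. We write $\|Z\|_1$ for the sum of the absolute values of the entries, so that $\|Z\|_F\le\|Z\|_1$. The next two assumptions are in force throughout.

\begin{assumption}\label{as1}
The functions $f_j$, $j\in\{0\}\cup I$, and their first two derivatives are jointly continuous in $(x,j)$. The Hessians are Lipschitz on bounded sets, uniformly in $j$.
\end{assumption}

\begin{assumption}\label{as2}
For every $x\in R^n$ there is $u$ with $g_j(x)^Tu<0$ for all $j\in I(x)$.
\end{assumption}

At feasible points Assumption \ref{as2} is MFCQ. It follows from the linear independence of $\{g_j(x):j\in I(x)\}$ assumed in \cite{jgtb}.

Global convergence is secured by a subproblem of the type used in \cite{ptm,j95}. Let $\chi(x)=0$ for $x\in X$ and $\chi(x)=1$ otherwise, and consider
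\[
{\rm(QP1)}\qquad
\begin{array}{ll}
\min\limits_{q,\xi}&\xi+\frac12\|q\|^2\\
{\rm s.t.}&g_0(x)^Tq-\chi(x)\le\xi,\qquad \bar f_j(x)+g_j(x)^Tq\le\xi,\ \ j\in I.
\end{array}
\]
Denote its solution by $(q,\xi)$ and its optimal value by $-\theta(x)$. Eliminating $\xi$ leaves a $1$-strongly convex function of $q$ that is nonpositive at $0$. Hence
\begin{equation}\label{e1}
\xi\le-\theta(x),\qquad \|q\|^2\le2\theta(x)\le 2+\|g_0(x)\|^2 .
\end{equation}
The line search along $q$ asks for
\begin{equation}\label{e2}
\begin{cases}
f_0(x+tq)\le f_0(x)+t\chi(x)-t\theta(x)/2,\\
f_j(x+tq)\le\varphi(x)-t\theta(x)/2,&j\in I^+(x),\\
f_j(x+tq)\le0,&j\in I^-(x).
\end{cases}
\end{equation}

\begin{lemma}\label{lem-ls}
For each bounded set there is $\bar t>0$ such that \eqref{e2} holds for all $x$ in the set and all $t\in(0,\bar t\,]$.
\end{lemma}

\begin{proof}
By \eqref{e1}, the segments $[x,x+q]$ lie in a fixed ball. There all $g_j$ have a common Lipschitz constant $K\ge1$. For $t\le1$ we have $tg_0(x)^Tq\le t\chi(x)-t\theta(x)$ and
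\[
\bar f_j(x)+tg_j(x)^Tq\le(1-t)\bar f_j(x)+t\xi\le-t\theta(x).
\]
The linearization errors are at most $Kt^2\|q\|^2/2\le Kt^2\theta(x)$. So $\bar t=1/(2K)$ works.
\end{proof}

We now describe the fast step at a point $x\in X$. It depends on a matrix $B\succeq0$, a tolerance $\eps\in(0,1)$ and a number $\rho\ge0$. We use the standard exponential rescaling
\[
h_0=f_0,\qquad h_j=\frac{\exp(\rho f_j)-1}{\rho},\quad j\in I,
\]
with $h_j=f_j$ if $\rho=0$. It does not change the feasible set. Let $H_j$ be either $\nabla^2h_j(x)$ or the symmetric part of the forward difference Jacobian of $\nabla h_j$ at $x$ with increment $\eps^5$. With the second choice, only first derivatives are used. The main subproblem, in a vector $d$ and a symmetric matrix $Z$, is
\[
{\rm(QP2)}\qquad
\begin{array}{ll}
\min\limits_{d,Z}& f_0(x)+g_0(x)^Td+\frac12d^TBd+\frac12\ip{H_0-B}{Z}+\eps^4\|Z\|_1\\[1mm]
{\rm s.t.}& h_j(x)+\nabla h_j(x)^Td+\frac12\ip{H_j}{Z}\le0,\ \ j\in I,\\[1mm]
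&\|d\|_\infty\le1,\quad\|Z\|_1\le1 .
\end{array}
\]
This is a convex QP once the absolute values are represented by auxiliary variables. Its feasible set is compact and contains $(0,0)$. Let $(d,Z)$ be any solution, let $v$ be the optimal value, and put
\begin{equation}\label{e3}
y=x+d,\qquad Y=Z-dd^T .
\end{equation}

Feasibility is restored, and the Maratos effect avoided, by the correction
\[
{\rm(QP3)}\qquad
\begin{array}{ll}
\min\limits_{p}&\|p\|^2\\
{\rm s.t.}& f_0(y)+g_0(y)^Tp\le v+(\eps^2-\eps^3)\|d\|^2,\\
& f_j(y)+g_j(y)^Tp\le-\eps^3\|d\|^2,\ \ j\in I.
\end{array}
\]
Solving (QP2) and (QP3) is called a \emph{trial}. The trial is \emph{accepted} if (QP3) has a solution $p$ and $z=y+p$ satisfies
\begin{equation}\label{e4}
\begin{gathered}
z\in X,\qquad 2\|p\|\le\|d\|\le\eps,\qquad f_0(z)\le v+\eps^2\|d\|^2,\\
f_0(z)\le f_0(x)-\|d\|^3-\theta(x)^3 .
\end{gathered}
\end{equation}
Otherwise it is \emph{rejected}.

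The matrix $B$ is the center of an ellipsoid $E$ in the space of symmetric matrices. For $Y\ne0$, let $E[Y]$ be the ellipsoid of least volume containing $\{A\in E:\ip{A-B}{Y}\le0\}$. It is given by the rank-one formulas of the ellipsoid method, and \cite[Chapter 3]{gls}
\begin{equation}\label{e5}
{\rm vol}\,E[Y]\le\exp\Big(-\frac1{2N+2}\Big)\,{\rm vol}\,E .
\end{equation}

\begin{algorithm}\label{alg}\end{algorithm}

Parameters: $\nu\in(0,1]$, $M=10N(N+1)$, and a sequence $(\rho_i,\omega_i)\in[0,\infty)\times(0,\frac12]$ in which each pair $(2^a,2^{-b})$, with positive integers $a,b$, occurs infinitely often.

Data: any $x^0\in R^n$. Set $k:=0$, $i:=0$.

\textbf{Step 0.} Set $i:=i+1$, $\rho:=\rho_i$, $\eps:=\omega_i$, $s:=0$ and $E:=\{A:\|A\|_F\le1/\omega_i\}$.

\textbf{Step 1.} Solve (QP1) at $x=x^k$. If $x^k\notin X$, go to Step 5.

\textbf{Step 2.} Let $B$ be the center of $E$. If $w^TBw<0$ for some unit vector $w$, set $Y:=-ww^T$ and go to Step 4.

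\textbf{Step 3.} Make a trial at $x^k$. If it is accepted, set $x^{k+1}:=z$, $\eps:=\eps\exp(-\nu/M)$, $k:=k+1$, and go to Step 1. Otherwise take $Y$ from \eqref{e3}.

\textbf{Step 4.} If $Y\ne0$ and $s+1\le M\ln(1/\eps)$, set $E:=E[Y]$, $s:=s+1$, and go to Step 2.

\textbf{Step 5.} If $\theta(x^k)=0$, stop. Otherwise let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ satisfying \eqref{e2}. Set $x^{k+1}:=x^k+t_kq$, $k:=k+1$, and go to Step 0.

\begin{remark}\label{rem-run}
The work from one visit to Step 0 until the next is called a \emph{run}. After $l$ accepted trials of a run with parameters $(\rho,\omega)$, we have $\eps=\omega\exp(-\nu l/M)$. So, while the run lasts,
\begin{equation}\label{e6}
s\le M\ln(1/\omega)+\nu l .
\end{equation}
In particular every iteration is finite. The sequence $(\rho_i,\omega_i)$ only serves to avoid knowing any problem constant.
\end{remark}

\section{Global convergence}\label{sec3}

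We first show that $\theta$ stays away from zero where it should.

\begin{lemma}\label{lem-theta}
For every $\bar x\in R^n$ there is $c>0$ such that $\theta(x)\ge c$ for all infeasible $x$ near $\bar x$. If $\bar x\in X$ is not a KKT point, the same holds for all $x$ near $\bar x$.
\end{lemma}

\begin{proof}
Take $u$ from Assumption \ref{as2} at $\bar x$. If $\bar x\in X$ is not a KKT point, then $0$ is not in the compact convex hull of $\{g_j(\bar x):j\in\{0\}\cup I(\bar x)\}$. Indeed, a vanishing convex combination must give $g_0$ positive weight by Assumption \ref{as2}, and it would then yield a multiplier. In that case we choose $u$ so that also $g_0(\bar x)^Tu<0$.

If $x_l\to\bar x$, $j_l\to j$ and $\bar f_{j_l}(x_l)\to0$, then $j\in I(\bar x)$. By compactness there is thus $\eta>0$ such that, for $x$ near $\bar x$, each $j\in I$ satisfies $\bar f_j(x)\le-\eta$ or $g_j(x)^Tu\le-\eta$. After decreasing $\eta$, we also have $\chi(x)=1$ or $g_0(x)^Tu\le-\eta$ in the cases considered. So for a small fixed $\alpha>0$ the pair $(\alpha u,-\alpha\eta)$ is feasible for (QP1), and $\theta(x)\ge\alpha\eta-\alpha^2\|u\|^2/2>0$.
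\end{proof}

\begin{theorem}\label{thm-global}
Algorithm \ref{alg} satisfies $I^-(x^k)\subseteq I^-(x^{k+1})$, and $f_0(x^{k+1})\le f_0(x^k)$ whenever $x^k\in X$. If it stops, it stops at a KKT point. If it generates an infinite sequence with an accumulation point, then $x^k\in X$ for all large $k$, every accumulation point is a KKT point, and $\|x^{k+1}-x^k\|\to0$.
\end{theorem}

\begin{proof}
The first sentence follows from \eqref{e2} and \eqref{e4}, and the second from Lemma \ref{lem-theta}. Let a subsequence converge to $\bar x$. By Lemma \ref{lem-ls}, the steplengths $t_k$ taken along it are bounded away from zero.

If all iterates were infeasible, we would have $0<\varphi(x^{k+1})\le\varphi(x^k)-t_k\theta(x^k)/2$ for all $k$. This is impossible, because $\theta(x^k)\ge c$ far out in the subsequence. Hence the iterates enter $X$, and $f_0(x^k)$ then decreases to $f_0(\bar x)$.

For feasible $x^k$, put $\Delta_k=\|x^{k+1}-x^k\|$. In Step 3, $f_0$ decreases by at least $\theta(x^k)^3+(2\Delta_k/3)^3$. In Step 5 it decreases by at least $t_k\theta(x^k)/2\ge\Delta_k^2/4$. Therefore $\Delta_k\to0$, and $\theta(x^k)\to0$ along the subsequence. By Lemma \ref{lem-theta}, $\bar x$ is a KKT point.
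\end{proof}

\section{Superlinear convergence}\label{sec4}

The next assumption collects all the constants on which the rate depends.

\begin{assumption}\label{as3}
The pair $(x^*,\lambda^*)$ is a KKT pair, and $\kappa\ge2$ and $\rho_*\in[0,\kappa]$ satisfy:

(i) on the ball $\|x-x^*\|\le1/\kappa$, for all $j\in\{0\}\cup I$, the norms of $g_j$ and $\nabla^2f_j$ and the Lipschitz constant of $\nabla^2f_j$ are at most $\kappa$;

(ii) there is $u$ with $\|u\|\le1$ and $f_j(x^*)+g_j(x^*)^Tu\le-1/\kappa$ for all $j\in I$;

(iii) all eigenvalues of $\nabla^2_{xx}L(x^*,\lambda^*)+\rho_*\sum_{j}\lambda_j^*g_j(x^*)g_j(x^*)^T$ are at least $1/\kappa$.
\end{assumption}

\begin{remark}\label{rem-ssosc}
The conditions persist when $\kappa$ is increased. Parts (i) and (ii) hold for large $\kappa$ by Assumptions \ref{as1} and \ref{as2}. By Finsler's lemma, (iii) holds for some $\rho_*$ and $\kappa$ exactly when $(x^*,\lambda^*)$ satisfies the SSOSC of \cite{jgtb}:
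\[
d^T\nabla^2_{xx}L(x^*,\lambda^*)d>0\quad\text{if } d\ne0\text{ and } g_j(x^*)^Td=0\text{ for all $j$ with }\lambda_j^*>0 .
\]
Other multipliers may violate it. For example, in $\min x_2$ subject to $\pm x_1^2-x_2\le0$, the SSOSC holds for the multiplier $(1,0)$ and fails for $(\frac12,\frac12)$ and $(0,1)$.
\end{remark}

Let Assumption \ref{as3} hold, let $0\le\rho\le\kappa$, and write $f^*=f_0(x^*)$. In this section $C$ denotes a number of the form $(n\kappa)^a$ with an absolute exponent $a$, which may change between occurrences. A quantity is called \emph{small} if it is at most $1/C$ for a suitable such $C$.

The function $\Lambda=f_0+\sum_j\lambda_j^*h_j$ satisfies $\Lambda(x^*)=f^*$ and $\nabla\Lambda(x^*)=0$. Its Hessian at $x^*$ is
\[
A_*=\nabla^2_{xx}L(x^*,\lambda^*)+\rho\sum_j\lambda^*_jg_j(x^*)g_j(x^*)^T .
\]
If $\rho\ge\rho_*$, the eigenvalues of $A_*$ are at least $1/\kappa$.

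\begin{lemma}\label{lem-basic}
(i) We have $\sum_j\lambda_j^*\le\kappa^2$. On the ball $\|x-x^*\|\le\kappa^{-2}$, the gradients and Hessians of all $h_j$ and of $\Lambda$, and the Lipschitz constants of these Hessians, are bounded by $C$.

(ii) For $0\le\alpha\le\kappa^{-2}$ and $j\in I$,
\[
f_0(x^*+\alpha u)\le f^*+\kappa\alpha,\quad f_j(x^*+\alpha u)\le-\frac{\alpha}{2\kappa},\quad h_j(x^*+\alpha u)\le-\frac{\alpha}{4\kappa}.
\]

(iii) If $x\in X$ and $r=\|x-x^*\|$ is small, then $f_0(x)\ge f^*+r^2/(4\kappa)$ and $\theta(x)\le Cr$.
\end{lemma}

\begin{proof}
(i) The KKT conditions give
\[
0=g_0(x^*)^Tu+\sum_j\lambda_j^*\big(f_j(x^*)+g_j(x^*)^Tu\big)\le\kappa-\kappa^{-1}\sum_j\lambda_j^*.
\]
On the ball we have $\rho f_j\le1$ for $j\in I$. The remaining bounds follow from $\nabla h_j=\exp(\rho f_j)g_j$ and $\nabla^2h_j=\exp(\rho f_j)(\nabla^2f_j+\rho g_jg_j^T)$.

(ii) The first bound is clear. The second follows from
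\[
f_j(x^*+\alpha u)\le(1-\alpha)f_j(x^*)-\alpha/\kappa+\kappa\alpha^2/2 .
\]
For the third, use $1-\exp(-t)\ge t/2$ on $[0,1]$.

(iii) Forming $\Lambda$ with $\rho=\rho_*$, we get $f_0(x)\ge\Lambda(x)\ge f^*+r^2/(2\kappa)-Cr^3$. Next, any feasible pair of (QP1) satisfies
\[
\Big(1+\sum_j\lambda_j^*\Big)\xi\ge\sum_j\lambda_j^*f_j(x)+\nabla_xL(x,\lambda^*)^Tq\ge-Cr(1+\|q\|).
\]
Thus $\xi+\|q\|^2/2\ge-Cr$.
\end{proof}

In the next two lemmas a trial is made at $x\in X$ with an arbitrary $B\succeq0$, and $r=\|x-x^*\|$. For small $r$ and $\eps$, both choices of $H_j$ satisfy
\begin{equation}\label{e7}
\|H_j-\nabla^2h_j(x)\|\le C\eps^5 .
\end{equation}
The first lemma shows that every accepted trial is a fast step.

\begin{lemma}\label{lem-accept}
If $r$ and $\eps$ are small, then
\begin{equation}\label{e8}
v\le f^*+C(r+\eps^4)r^2 .
\end{equation}
If moreover the trial is accepted, then
\begin{equation}\label{e9}
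\|z-x^*\|^2\le C(r+\eps^2)r^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e7}, for $\|\bar d\|\le2r$ and $j\in\{0\}\cup I$,
\[
\big|h_j(x)+\nabla h_j(x)^T\bar d+\tfrac12\bar d^TH_j\bar d-h_j(x+\bar d)\big|\le\mu:=C(r+\eps^5)r^2 .
\]
Take $\alpha=4\kappa\mu\le r$ and $\bar d=x^*+\alpha u-x$. By Lemma \ref{lem-basic}(ii), the pair $(\bar d,\bar d\bar d^T)$ is feasible for (QP2). At this pair the two terms containing $B$ cancel. Hence $v\le f^*+\kappa\alpha+\mu+4n\eps^4r^2$, which is \eqref{e8}.

Suppose the trial is accepted, and put $r_+=\|z-x^*\|$. By \eqref{e4}, $r_+\le r+2\eps$ is small and $\|d\|\le2\|z-x\|\le2(r+r_+)$. Lemma \ref{lem-basic}(iii), \eqref{e4} and \eqref{e8} give
\[
\frac{r_+^2}{4\kappa}\le f_0(z)-f^*\le C(r+\eps^4)r^2+8\eps^2(r^2+r_+^2).
\]
For small $\eps$ this yields \eqref{e9}.
\end{proof}

The second lemma is the core of the analysis. It shows that every rejected trial separates $B$ from a ball around $A_*$.

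\begin{lemma}\label{lem-reject}
Let $\rho\ge\rho_*$, let $\eps$ be small, and let $r\le\eps^5$. If the trial is rejected, then
\begin{equation}\label{e10}
\ip{B-A_*}{Y}>\eps^4\|Y\|_F .
\end{equation}
\end{lemma}

\begin{proof}
We assume that \eqref{e10} fails and prove that the trial is accepted.

\textbf{Step A.} We show that $y$ is close to $x^*$ and that $v$ is not much below $f^*$. Put $d^*=x^*-x$, $e=\|d-d^*\|=\|y-x^*\|$, and
\[
A=H_0+\sum_j\lambda_j^*H_j,\qquad \psi(d)=\Lambda(x)+\nabla\Lambda(x)^Td+\tfrac12d^TAd .
\]
By \eqref{e7}, Lemma \ref{lem-basic}(i) and $r\le\eps^5$,
\[
\|A-A_*\|_F\le C\eps^5\le\eps^4,\quad |\psi(d^*)-f^*|\le C\eps^5r^2,\quad \|\nabla\psi(d^*)\|\le C\eps^5r .
\]
The eigenvalues of $A$ are at least $1/(2\kappa)$. Expanding the quadratic $\psi$ around $d^*$ gives, whatever the size of $d$,
\begin{equation}\label{e11}
\psi(d)\ge f^*-C\eps^5r^2-C\eps^5re+\frac{e^2}{4\kappa}\ge f^*-\eps^4r^2+\frac{e^2}{8\kappa}.
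\end{equation}
Multiply the constraints of (QP2) by $\lambda_j^*$ and add them to its objective at $(d,Z)$. The result is
\[
v\ge\psi(d)-\tfrac12\ip{B-A}{Y}+\eps^4\|Z\|_1 .
\]
Since \eqref{e10} fails, $\ip{B-A}{Y}\le2\eps^4\|Y\|_F\le2\eps^4(\|Z\|_1+\|d\|^2)$. So $v\ge\psi(d)-\eps^4\|d\|^2$, and \eqref{e11} gives
\begin{equation}\label{e12}
f^*-v+\frac{e^2}{8\kappa}\le\eps^4(r^2+\|d\|^2).
\end{equation}
By \eqref{e8}, $f^*-v\ge-C\eps^4r^2$, whence $e^2\le C\eps^4(r^2+\|d\|^2)$. Using $|r-\|d\||\le e$, the smallness of $\eps$, and \eqref{e12} once more, we obtain
\begin{equation}\label{e13}
e\le C\eps^2\|d\|,\qquad \tfrac12\|d\|\le r\le2\|d\|,\qquad f^*\le v+5\eps^4\|d\|^2 .
\end{equation}

\textbf{Step B.} We verify \eqref{e4}. Let $\alpha=4\kappa\eps^3\|d\|^2$ and $\bar p=x^*+\alpha u-y$. Then $\|\bar p\|\le e+\alpha\le C\eps^2\|d\|$. For $\|p\|\le\|\bar p\|$ and $j\in\{0\}\cup I$, therefore,
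\begin{equation}\label{e14}
|f_j(y+p)-f_j(y)-g_j(y)^Tp|\le C\eps^4\|d\|^2\le\eps^3\|d\|^2 .
\end{equation}
Lemma \ref{lem-basic}(ii) and \eqref{e13} give
\[
f_j(y+\bar p)\le-2\eps^3\|d\|^2\ \ (j\in I),\qquad f_0(y+\bar p)\le v+C\eps^3\|d\|^2 .
\]
By \eqref{e14}, $\bar p$ is feasible for (QP3). So (QP3) has a solution $p$, and $\|p\|\le\|\bar p\|\le\|d\|/2$. Applying \eqref{e14} to $p$ gives $z\in X$ and $f_0(z)\le v+\eps^2\|d\|^2$. Also $\|d\|\le2r\le\eps$.

Finally, \eqref{e8} and \eqref{e13} give $f_0(z)\le f^*+C\eps^2r^2$. By Lemma \ref{lem-basic}(iii),
\[
f_0(x)-f_0(z)-\|d\|^3-\theta(x)^3\ge\Big(\frac1{4\kappa}-C\eps^2-Cr\Big)r^2\ge0 .\qedhere
\]
\end{proof}

We can now prove the uniform rate.

\begin{theorem}\label{thm-uniform}
There is an absolute constant $a_0$ with the following property. Let Assumption \ref{as3} hold. Suppose that a run with parameters $\rho\in[\rho_*,\kappa]$ and $\omega\le(n\kappa)^{-a_0}$ starts at a point $x^{k_0}\in X$ with $\|x^{k_0}-x^*\|\le\omega^5$. Then this run never reaches Step 5, and for all $l\ge0$
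\begin{equation}\label{e15}
\|x^{k_0+l+1}-x^*\|\le\tfrac12\exp(-\nu l/M)\,\|x^{k_0+l}-x^*\| .
\end{equation}
Its first $l$ iterations solve at most $(3+2\nu)l+2M\ln(1/\omega)$ convex QPs. In particular, for $\nu=1$ and $\omega=(n\kappa)^{-a_0}$, the run finds a feasible point within distance $\tau\in(0,1)$ of $x^*$ with
\[
O\big(n^4\ln(n\kappa)+n^2\sqrt{\ln(1/\tau)}\big)
\]
QPs, where the implied constant is absolute.
\end{theorem}

\begin{proof}
We first check that $r\le\eps^5$ throughout the run. This holds at the start. If it holds at an accepted trial, then \eqref{e9} gives $\|z-x^*\|\le C\eps r$. Since $\eps=\omega\exp(-\nu l/M)$, this is \eqref{e15} when $a_0$ is large. So $r$ is at least halved, while $\eps^5$ is multiplied by $\exp(-5\nu/M)>1/2$, because $M\ge20$.

Next, \eqref{e10} holds whenever Step 4 is entered. After Step 3 this is Lemma \ref{lem-reject}. After Step 2 we have $\|Y\|_F=1$ and
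\[
\ip{B-A_*}{Y}=w^TA_*w-w^TBw>1/\kappa\ge\eps^4.
\]
Thus $Y\neq0$, and the half-space $\{A:\ip{A-B}{Y}\le0\}$ contains the ball $D_\eps=\{A:\|A-A_*\|_F\le\eps^4\}$.

The initial ellipsoid contains $D_\omega$, since $\|A_*\|_F\le C$. As $\eps$ never increases during a run, induction shows that $E[Y]\supseteq D_\eps$ at each visit to Step 4. By \eqref{e5},
\[
\eps^{4N}\le\omega^{-N}\exp\Big(-\frac{s+1}{2N+2}\Big).
\]
Because $\eps\le\omega$, this implies $s+1\le10N(N+1)\ln(1/\eps)$. So the test in Step 4 always succeeds, and Step 5 is never reached.

Each iteration solves (QP1) once and makes one accepted trial. The rejected trials cost two QPs each and are counted by \eqref{e6}. This gives the number of QPs. The last claim follows from $M=O(n^4)$ and the bound $\|x^{k_0+l}-x^*\|\le\exp(-\nu l(l-1)/(2M))$, which is implied by \eqref{e15}.
\end{proof}

\begin{remark}
Suppose that $f_0$ is strongly convex, the $f_j$ are convex, and $\max_jf_j(\hat x)<0$ for some $\hat x$. Replace $I$ by any nonempty finite subset. The solution $x^*$ of the resulting problem lies in the fixed compact set $\{f_0\le f_0(\hat x)\}$, and $f_j(x^*)+g_j(x^*)^T(\hat x-x^*)\le f_j(\hat x)$. So Assumption \ref{as3} holds with $\rho_*=0$ and one $\kappa$ for all subsets. Theorem \ref{thm-uniform} then gives the same radius and rate for every discretization.
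\end{remark}

For an arbitrary starting point and unknown constants, we obtain the counterpart of the main theorem of \cite{jgtb}.

\begin{theorem}\label{thm-main}
Let Assumptions \ref{as1} and \ref{as2} hold. Suppose that Algorithm \ref{alg} generates an infinite sequence with an accumulation point $x^*$ at which the SSOSC holds for at least one multiplier. Then $x^k\to x^*$. For all large $k$, the point $x^k$ is feasible, no line search is performed, and
\[
\|x^{k+1}-x^*\|\le K\exp(-\nu k/M)\,\|x^k-x^*\|
\]
with $K$ independent of $k$. The first $k$ iterations contain at most $\nu k+O(1)$ rejected trials.
\end{theorem}

\begin{proof}
By Remark \ref{rem-ssosc}, Assumption \ref{as3} holds with $\kappa$ a power of $2$. By Theorem \ref{thm-global}, the iterates are eventually feasible, $f_0(x^k)\to f^*$, and $\|x^{k+1}-x^k\|\to0$. Let $\bar r$ be a radius on which Lemma \ref{lem-basic}(iii) holds. For large $k$, if $\|x^k-x^*\|\le\bar r/2$, then $\|x^{k+1}-x^*\|\le\bar r$, and hence
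\[
\|x^{k+1}-x^*\|^2\le4\kappa\big(f_0(x^{k+1})-f^*\big)\le\bar r^2/4 .
\]
Since $x^*$ is an accumulation point, this applies to all large $k$. So $x^k\to x^*$.

Fix $\omega=2^{-b}\le(n\kappa)^{-a_0}$. If there were infinitely many runs, one with parameters $(\kappa,\omega)$ would start at a feasible point within $\omega^5$ of $x^*$. By Theorem \ref{thm-uniform} it would never end, a contradiction. So there is a last run, which is infinite, and \eqref{e6} bounds its rejected trials.

The last run need not have $\rho\ge\rho_*$. But Lemma \ref{lem-accept} does not require this, and it applies once $\kappa$ is increased to exceed $\rho$. Let $r_k=\|x^k-x^*\|$, and let $\eps_k$ be the tolerance at iteration $k$, which is a constant multiple of $\exp(-\nu k/M)$. For large $k$, \eqref{e9} gives $r_{k+1}\le r_k/2$, whereas $\eps_{k+1}^2\ge0.9\,\eps_k^2$. Hence eventually $r_k\le\eps_k^2$, and then \eqref{e9} gives $r_{k+1}\le C\eps_kr_k$.
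\end{proof}

\section{Optimality of the rate}\label{sec5}

We first specify the methods to which the lower bound applies. A \emph{QP method of size $P$} is a deterministic procedure that knows $f_0$ and a feasible point $x^0$, and learns about the constraints only through queries.

A query consists of a point $x$ and a convex QP in variables $(d,Z,\xi)$ and any number of further variables. This QP may have any linear equations and at most $P$ linear inequalities, and its objective must be bounded below on the set they define. The oracle appends the constraints
\begin{equation}\label{e16}
f_j(x)+g_j(x)^Td+\tfrac12\ip{\nabla^2f_j(x)}{Z}\le\xi,\qquad j\in I .
\end{equation}
It either reports infeasibility, or returns a solution of its choice, with multipliers and full formulas for the constraints active there. After $k$ queries the method outputs an estimate $\hat x^k$. Computation between queries is free.

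The usual SQP subproblem with a positive definite matrix is a query with $Z=0$ and $\xi=0$. A feasibility test is a query with $d=0$ as well. A run of Algorithm \ref{alg} from a feasible point, with $\rho=0$ and exact Hessians, is a QP method of size $O(n^2)$.

\begin{theorem}\label{thm-lower}
There is an absolute constant $C_0$ with the following property. Given a QP method of size $P$, a radius $R\in(0,\frac12]$ and $K\in\{1,2,\dots\}\cup\{\infty\}$, there are a convex problem (NCP) with $n=2$ and quadratic data, and a feasible point $x^0$ within distance $R$ of its solution $x^*$, such that
\[
\|\hat x^k-x^*\|\ge\frac R4\exp\big(-C_0k(k+P)\big)\quad\text{for all integers } 0\le k\le K .
\]
The problem satisfies Assumptions \ref{as1}, \ref{as2} and \ref{as3} with $\kappa=4$ and $\rho_*=0$. It has $K+1$ constraints if $K$ is finite, and a countable compact index set otherwise.
\end{theorem}

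The notation of the proof is local to this section. We use $f_0(x)=x_2+x_2^2/2$ and constraints
\[
f_\pi(x)=c+b(x_1-a)^2-x_2,\qquad \pi=(a,b,c),\quad 1\le b\le2 .
\]
For $f_\pi$, the constraint \eqref{e16} reads $\ell_\pi(p)\le0$, where
\[
\ell_\pi(p)=c+b(p_2-2ap_1+a^2)-p_3,
\]
\[
p=(x_1+d_1,\ x_1^2+2x_1d_1+Z_{11},\ x_2+d_2+\xi).
\]
Here $p$ is an affine function of the QP variables and does not depend on $\pi$.

\begin{lemma}\label{lem-pieces}
For each query there are at most $2^P$ pairs $(\phi_0,\phi_1)\ne(0,0)$ of affine functions on $R^3$ with the following property. Suppose that, with the single appended constraint $\ell_\pi(p)\le0$, the QP has solutions and $p$ is bounded on them. Then some solution satisfies $\phi_0(p)+b\,\phi_1(p)=0$ for one of the pairs.
\end{lemma}

\begin{proof}
Choose a solution $\zeta$ whose active set $J$ among the $P$ inequalities is maximal. Let $V_J$ be the affine set defined by the equations of the query and by equality in $J$. By convexity, $\zeta$ minimizes the objective $Q$ on $V_J\cap\{\ell_\pi\le0\}$. We construct a pair that depends only on $J$.

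If $p(V_J)\ne R^3$, take a nonzero affine $\phi_0$ vanishing on $p(V_J)$, and $\phi_1=0$.

Otherwise parametrize $V_J$ by $p$ and further coordinates $y$. The convex quadratic $Q(p,y)$ has a minimum in $y$ for $p=p(\zeta)$, and therefore for every $p$. The minimum value $Q_J(p)$ is quadratic, and it is attained along an affine map $y(p)$ whose graph passes through $\zeta$. At $p(\zeta)$ the gradient of $Q_J$ is a multiple of $\nabla\ell_\pi=(-2ab,b,-1)$. So the relation holds with $\phi_0=\partial_2Q_J$ and $\phi_1=\partial_3Q_J$.

If these two functions vanished identically, both $Q_J$ and $\ell_\pi$ would be constant in the direction $(0,1,b)$. Follow the corresponding line in $V_J$ from $\zeta$. Its points remain solutions while they satisfy the $P$ inequalities. As $p$ is bounded on the solutions, a further inequality must become active. This contradicts the maximality of $J$.
\end{proof}

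We also use the inequality of Brudnyi and Ganzburg \cite{bg}. If $F$ is a polynomial of degree at most $3$, $V\subset R^3$ is a convex body and $S\subseteq V$ has positive measure, then
\begin{equation}\label{e17}
\sup_V|F|\le\big(12\,{\rm vol}\,V/{\rm vol}\,S\big)^3\sup_S|F| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Relative to $\pi$, use the coordinates
\[
p_1'=p_1-a,\qquad p_2'=p_2-2ap_1+a^2,\qquad p_3'=p_3-c,
\]
so that $\ell_\pi=bp_2'-p_3'$. Let
\[
U_\pi(r)=\{p:\ |p_1'|\le r,\ |p_2'|\le r^2,\ |p_3'|\le r^2\}.
\]
An \emph{$(r,\delta)$-box} is a set $\{\pi:|a-\bar a|\le r,\ |b-\bar b|\le\delta,\ |c-\bar c|\le r^2\}$.

The oracle installs one constraint per query. It maintains an $(r,\delta)$-box such that every $\pi$ in the box satisfies:

(I) $\ell_\pi(p)<0$ for each point $p$ returned so far;

(II) $\ell_{\tilde\pi}<0$ on $U_\pi(r)$ for each constraint $\tilde\pi$ installed so far.

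The boxes are nested, and each new constraint is taken from the current box. By (I), all earlier answers then remain valid. The first box has center $(0,\frac32,0)$, with $r_0=R/2$ and $\delta_0=\frac12$. The point $x^0=(0,3r_0^2)$ satisfies every constraint from it.

Suppose that $k$ queries have been answered and the current box has size $(r_k,\delta_k)$.

\textbf{Step A.} Put $r=r_k/4$ and $\delta=\delta_k$. Pass to an $(r,\delta)$-box inside the current one on which $|a-\hat x_1^k|\ge r_k/2$, by taking a suitable outer quarter of the range of $a$. Properties (I) and (II) persist. Denote the new center by $(\bar a,\bar b,\bar c)$.

\textbf{Step B.} Consider the next query. Put
\[
\hat\pi=(\hat a,\hat b,\hat c)=\Big(\frac{a-\bar a}{r},\frac{b-\bar b}{\delta},\frac{c-\bar c}{r^2}\Big),\qquad V=[-\tfrac12,\tfrac12]^3,\qquad\eta=\eta_08^{-P},
\]
where $\eta_0\in(0,1)$ is a sufficiently small absolute constant. We claim that for some $\pi$ with $\hat\pi\in V$, the QP with $\pi$ added to the installed constraints is infeasible or has a solution with $p\notin U_\pi(\eta r)$.

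Suppose not. A feasible convex QP that is bounded below has a solution. So for each such $\pi$ there are solutions, and all have $p\in U_\pi(\eta r)$. By (II), the older constraints hold strictly on a neighborhood of this set. By convexity, deleting them does not change the solution set. Hence Lemma \ref{lem-pieces} applies.

In the coordinates
\[
\hat p=\Big(\frac{p_1-\bar a}{r},\ \frac{p_2-2\bar ap_1+\bar a^2}{r^2},\ \frac{p_3-\bar c}{r^2}\Big),
\]
each relation of that lemma becomes $\hat\phi_0(\hat p)+\hat b\,\hat\phi_1(\hat p)=0$ with a nonzero pair of affine functions. Scale the pair so that the absolute values of its eight coefficients sum to $1$. The polynomial
\[
F(\hat\pi)=\hat\phi_0(\hat a,\hat a^2,\hat c)+\hat b\,\hat\phi_1(\hat a,\hat a^2,\hat c)
\]
has degree at most $3$ and has these eight numbers as the coefficients of distinct monomials. So $\sup_V|F|\ge c_0$ for an absolute $c_0>0$.

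On the other hand,
\[
p_2-2\bar ap_1+\bar a^2=p_2'+2(a-\bar a)p_1'+(a-\bar a)^2 .
\]
Thus $p\in U_\pi(\eta r)$ implies $\|\hat p-(\hat a,\hat a^2,\hat c)\|_\infty\le2\eta$, and then $|F(\hat\pi)|\le2\eta$ for the relation satisfied by $p$. Consequently $V$ is covered by at most $2^P$ sets $\{|F|\le2\eta\}$. One of them meets $V$ in measure at least $2^{-P}$, and \eqref{e17} gives $c_0\le2\cdot12^3\eta_0$. This is false for small $\eta_0$, which proves the claim.

The oracle installs this $\pi$, and reports infeasibility or returns such a solution.

\textbf{Step C.} Put $\sigma=\eta r$, $r_+=\delta\sigma/100$ and $\delta_+=\delta/6$. The next box is the $(r_+,\delta_+)$-box of all $\pi_+=(a+\alpha,b+\beta,c+\gamma)$ with
\[
r_+\le|\alpha|\le3r_+,\qquad\delta_+\le|\beta|\le3\delta_+,\qquad49r_+^2\le\gamma\le51r_+^2 ,
\]
and with fixed signs of $\alpha$ and $\beta$. If a point $p$ was returned, we choose the signs so that $\alpha p_1'\ge0$ and $\beta p_2'\le0$. Since $\hat\pi\in V$, the new box lies in the old one.

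It suffices to check (I) at the new point. Let $\Delta=p_3'-bp_2'\ge0$. Then
\begin{align*}
\ell_{\pi_+}(p)&=\gamma+(b+\beta)\alpha^2-\Delta+\beta p_2'-2(b+\beta)\alpha p_1'\\
&\le69r_+^2-\big(\Delta+\delta_+|p_2'|\big)-2r_+|p_1'| .
\end{align*}
If $|p_1'|>\sigma$, this is negative because $2r_+\sigma\ge200r_+^2$. Otherwise $p\notin U_\pi(\sigma)$ gives $\Delta+2|p_2'|\ge\max\{|p_2'|,|p_3'|\}>\sigma^2$. Then $\Delta+\delta_+|p_2'|>\delta\sigma^2/12>69r_+^2$, and it is negative again.

To check (II), take any $p\in U_{\pi_+}(r_+)$, with coordinates $p''$ relative to $\pi_+$. Then
\[
p_1'=p_1''+\alpha,\qquad p_2'=p_2''+2\alpha p_1''+\alpha^2,\qquad p_3'=p_3''+\gamma .
\]
So $|p_1'|\le4r_+$, $|p_2'|\le16r_+^2$ and $48r_+^2\le p_3'\le52r_+^2$. Hence $\ell_\pi(p)\le-16r_+^2<0$. Also $p\in U_\pi(r)$, where the older constraints hold strictly.

\textbf{Step D.} The construction gives $\delta_k=6^{-k}/2$ and $r_{k+1}=\delta_k\eta r_k/400$, that is,
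\[
r_k=r_0\,6^{-k(k-1)/2}(\eta/800)^k\ge r_0\exp\big(-C_0k(k+P)\big).
\]
If $K$ is finite, perform Step A once more after $K$ queries, and install any $\pi^*=(a^*,b^*,c^*)$ from the resulting box. If $K=\infty$, install the common point $\pi^*$ of all the boxes. It is the limit of the installed parameters, so the index set is compact.

By (II), applied at $(a^*,(a^*)^2,c^*)$, all other constraints hold strictly at $x^*=(a^*,c^*)$. Since $|c^*|\le1/16$, the point $x^*$ is the unique solution. Step A gives $\|\hat x^k-x^*\|\ge r_k/2$, and $\|x^0-x^*\|\le r_0+4r_0^2\le R$.

The multiplier of $\pi^*$ is $1+c^*$, and $\nabla^2_{xx}L={\rm diag}(2b^*(1+c^*),1)$. Together with $u=(0,1)^T$ and $|a|\le1/4$, this verifies the three assumptions with $\kappa=4$ and $\rho_*=0$.
\end{proof}

\begin{remark}
Take $n=2$, $\kappa=4$, $\rho_*=0$, a small fixed $R$ and a large fixed $P$. By Theorems \ref{thm-uniform} and \ref{thm-lower}, the worst-case number of queries needed for accuracy $\tau$ is $\Theta(\sqrt{\ln(1/\tau)})$. In particular, no QP method has an order of convergence greater than one uniformly in $m$. The lower bound concerns this oracle model only. It does not cover quadratically constrained subproblems, or subproblems that treat the constraints individually, as stabilized SQP does.
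\end{remark}

\section{Concluding remarks}\label{sec6}

For data with Lipschitz Hessians, the conclusions of \cite{jgtb} can be reached without linear independence and without any hypothesis on the matrices. They also come with an error bound of order $\exp(-ck^2)$ that does not depend on the number or the degeneracy of the constraints. The exponent $k^2$ is optimal in the model of Section \ref{sec5}.

The results are theoretical, and no numerical experiments are reported. We have not optimized the dependence on $n$, and an ellipsoid update costs $O(n^4)$ operations. The best dependence on $n$ and a lower bound for randomized methods remain open.

\end{document}
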